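# Resistive Network Optimal Power Flow at Given Prices: Quasi-Polynomial Complexity on Radial Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dual methods for the optimal power flow (OPF) problem in a resistive network replace the generation limits by positive nodal prices and minimize the resulting cost over the bus voltages. This problem has a tight convex relaxation for constant-power demands, but can have many isolated local optima when demands depend on voltage. We determine its complexity when voltage and line limits are enforced and the demands are continuous and piecewise quadratic. On a radial network, a global optimum can be computed exactly in time $L^{O(\log L)}$, where $L$ is the input length. Under the Exponential Time Hypothesis (ETH), no algorithm achieves $L^{o(\log L)}$, even on a line network with constant-impedance loads and constant-current loads and sources. Hence, under ETH, the radial problem is neither polynomial-time solvable nor NP-hard. On mesh networks it is NP-hard. The lower bounds concern exact solution and use numbers with polynomially many digits.**

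## I. Introduction

Some OPF problems are convex in disguise. This was shown through semidefinite programming in [2], and it holds for resistive networks of any topology when loads may be over-satisfied. Tan, Cai and Lou [1] gave a tight second-order cone programming (SOCP) relaxation for this case. They also priced the constraints, studied the resulting minimization over the voltages on line, radial and mesh networks, and solved it by a monotone iteration when its stationary point is unique. Further exactness and uniqueness conditions appear in [3], [4], and the underlying sign condition goes back to [5]. Other OPF problems are NP-hard, even on trees [6].

We ask what remains of the approach of [1] when convexity and uniqueness are lost. One constant-current load can destroy both, but the order structure behind the monotone iteration survives. We show that on radial networks this structure leads to a third kind of behavior: the problem is solvable in quasi-polynomial time and, under ETH, no faster. We know of no earlier OPF problem with this property.

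The problem is a continuous submodular minimization. Discretization approximates such problems in time polynomial in the inverse of the tolerance [7], [8], which is exponential in the number of digits required. The natural semidefinite relaxation has a gap already for four variables with box constraints [9], [10]. The effect of tree structure on quadratic programs with box constraints alone is studied in [11]. Dynamic programming with piecewise quadratic messages on a tree is also known [12], but the best general bound known to us for nonconvex costs is exponential.

Our upper bound is analogous to Gusfield's halving bound for parametric shortest paths [13], which Carstensen showed to be tight [14]. The new step is to cut the network at a line that is exactly at its limit. Our lower bounds borrow the composition of sawtooth functions [15], the counting gadgets of [16], [17], and the grouping of variables used in ETH reductions [18], [19]. The new step there is to compose functions along a single line of buses.

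The contributions are as follows. Throughout, prices are positive and generation limits are not imposed as constraints.

1) On a radial network with $N$ buses and $K$ demand pieces, the optimal cost as a function of one bus voltage has $K^{O(\log N)}$ quadratic pieces. Line networks with $K=N$ can have $N^{\Omega(\log N)}$ pieces.
2) A two-pass message algorithm finds an exact global optimum on any radial network in quasi-polynomial time.
3) Under ETH, this running time is optimal up to the constant in the exponent, even on line networks.
4) The problem is NP-hard on mesh networks of treewidth at most three.

## II. System Model and Problem Formulation

Consider a connected network with buses $\mathcal N=\{1,\dots,N\}$, $N\ge2$, lines $\mathcal E$ and conductances $G_{ij}>0$. Let $\Omega_i$ be the set of neighbors of bus $i$. The network is *radial* if it is a tree and a *line network* if it is a path.

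The devices at bus $i$ consume the power $q_i(V_i)$, where $q_i$ is continuous and piecewise quadratic. Let $K\ge N$ be the total number of pieces. The main example is the *ZIP demand*
$$q_i(V)=y_iV^2+\iota_iV+d_i,\qquad y_i\ge0,$$
where $\iota_i>0$ describes a constant-current load and $\iota_i<0$ a constant-current source. Power generated at bus $i$ has the price $\pi_i>0$. We study
$$\begin{array}{ll}\text{minimize}&\sum_{i\in\mathcal N}\pi_i\Big(V_i\sum_{j\in\Omega_i}G_{ij}(V_i-V_j)+q_i(V_i)\Big)\\ \text{subject to}&\underline V_i\le V_i\le\overline V_i\quad\forall i\in\mathcal N,\\ &|V_i-V_j|\le\delta_{ij}\quad\forall(i,j)\in\mathcal E,\\ \text{variables:}&\mathbf V.\end{array}\tag{1}$$
Here $\underline V_i>0$ and $\delta_{ij}>0$. All data are rational, with total encoding length $L$.

The line limit is the capacity constraint of [1] with $c_{ij}=G_{ij}\delta_{ij}^2$. Problem (1) arises from loss minimization when the nodal power limits are dualized, with $\pi_i=1+\lambda_i$. Unlike the subproblem in [1], it enforces the line limits and allows demands to depend on voltage. It is also the OPF with linear costs and unlimited generators.

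We work with the equivalent form
$$\text{minimize}\quad f(\mathbf V)=\sum_{i\in\mathcal N}h_i(V_i)+\sum_{(i,j)\in\mathcal E}a_{ij}(V_i-V_j)^2\tag{2}$$
under the same constraints. Here $a_{ij}>0$, and each $h_i$ is continuous and piecewise quadratic but need not be convex.

*Lemma 1:* Problem (1) is (2) with
$$a_{ij}=\frac{\pi_i+\pi_j}{2}G_{ij},\quad h_i(V)=\pi_iq_i(V)+\rho_iV^2,\quad \rho_i=\sum_{j\in\Omega_i}a_{ij}\frac{\pi_i-\pi_j}{\pi_i+\pi_j}.\tag{3}$$
Conversely, an instance of (2) and any positive prices determine an instance of (1). Its demands are ZIP if each $h_i$ has degree at most two and its coefficient of $V^2$ is at least $\rho_i$.

*Proof:* Line $(i,j)$ contributes $G_{ij}(V_i-V_j)(\pi_iV_i-\pi_jV_j)$ to (1). This equals
$$\tfrac12G_{ij}\big[(\pi_i+\pi_j)(V_i-V_j)^2+(\pi_i-\pi_j)(V_i^2-V_j^2)\big].$$
For the converse, solve (3) for $G_{ij}$ and $q_i$. ■

## III. Convexity and Its Loss

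Suppose that the demands are ZIP and all $\iota_i\le0$. In the variables $W_i=V_i^2$, the functions $-\sqrt{W_iW_j}$, $\iota_i\sqrt{W_i}$ and $(\sqrt{W_i}-\sqrt{W_j})^2$ are convex. So (1) is a convex problem, as in [1], [5]. A constant-current load breaks this argument.

*Example 1:* Take two buses with $\pi_1=1$, $\pi_2=2$ and $G_{12}=16$. The line contributes $16(V_1-V_2)(V_1-2V_2)$. Its minimum over $V_2$ is $-2V_1^2$, attained at $V_2=3V_1/4$. Let $q_1(V)=4V$, $q_2=0$, $V_1\in[0.9,1.1]$, $V_2\in[0.6,1]$ and $\delta_{12}=1$. There are exactly two global optima, $(0.9,0.675)$ and $(1.1,0.825)$.

These two optima are ordered componentwise. Long ordered families of stationary points turn out to govern the complexity.

## IV. Characterization of Multiple Solutions

*Definition 1:* The *value function* $f_r(t)$ of bus $r$ is the optimal value of (2) with the additional constraint $V_r=t$.

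For a feasible instance, its domain is a compact interval. It is continuous there, because the slices of a polytope vary continuously.

We first study a smooth unconstrained function on a tree,
$$E(\mathbf x)=\sum_{i\in\mathcal N}\tilde h_i(x_i)+\sum_{(i,j)\in\mathcal E}\varphi_{ij}(x_i-x_j).\tag{4}$$
All terms are continuously differentiable and piecewise quadratic on $\mathbb R$. Each $\varphi_{ij}$ is even and strictly convex. Let $J\ge1$ bound the total number of breakpoints.

*Definition 2:* A *subsystem* is a subtree $S$, together with a breakpoint $b_{ij}$ of $\varphi_{ij}$ for every line with $j\in S$ and $i\notin S$. Its function $E_S$ consists of the terms of (4) inside $S$ and the terms $-\varphi_{ij}'(b_{ij})x_j$ for these boundary lines. We call $E$ *regular* if, for every subsystem and every choice of one piece of each term, the resulting quadratic has at most one stationary point.

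An arbitrarily small linear term $\mathbf c^T\mathbf x$ makes $E$ regular. Indeed, only finitely many quadratics are involved. One with a nonsingular Hessian has exactly one stationary point. One with a singular Hessian has none unless $\mathbf c$ lies in a proper affine subspace.

The first lemma is the classical principle of sub- and supersolutions, which also underlies the iteration in [1].

*Lemma 2:* If $\mathbf x\le\mathbf y$ and $\nabla E_S(\mathbf x)\le\mathbf 0\le\nabla E_S(\mathbf y)$, then $E_S$ has a stationary point $\mathbf z$ with $\mathbf x\le\mathbf z\le\mathbf y$.

*Proof:* Let $\mathbf z$ minimize $E_S$ on the box $[\mathbf x,\mathbf y]$. If $z_i>x_i$, optimality gives $\partial_iE_S(\mathbf z)\le0$. If $z_i=x_i$, then $\partial_iE_S(\mathbf z)\le\partial_iE_S(\mathbf x)\le0$, because $\partial_iE_S$ is nonincreasing in the other coordinates. The same argument with $\mathbf y$ gives $\partial_iE_S(\mathbf z)\ge0$. ■

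For regular $E$, let $A(n)$ be the largest size of a totally ordered set of stationary points of a subsystem with at most $n$ buses. By convention $A(n)\ge1$ and $A(0)=1$.

Given a subsystem and a root $r$ in it, write each line as $(i,j)$ with $i$ nearer to $r$. The *pattern* of $\mathbf x$ records whether $x_i\ge b$ for each breakpoint $b$ of each $\tilde h_i$. It also records whether $x_i-x_j\ge b$ for each breakpoint $b$ of each $\varphi_{ij}$. A pattern selects one piece of every term.

*Lemma 3:* Let $E$ be regular.

(a) Let $S$ be a subsystem with root $r$, and let every component of $S\setminus\{r\}$ have at most $n$ buses. Suppose that $\mathbf x^1\le\mathbf x^2\le\cdots$ and that $\partial_iE_S(\mathbf x^p)=0$ for all $p$ and all $i\ne r$. Then the sequence splits into at most $4JA(n)$ consecutive runs of constant pattern.

(b) $A(N)\le(4J)^{1+\log_2N}$.

*Proof:* (a) Each bus entry of the pattern changes at most once. Now fix a line $(i,j)$ and a breakpoint $b$. Let $S'$ be the part of $S$ beyond this line, so that $j\in S'$ and $|S'|\le n$. Make it a subsystem by keeping its old boundary choices and setting $b_{ij}=b$.

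At the restriction of $\mathbf x^p$ to $S'$, all partial derivatives of $E_{S'}$ vanish except possibly
$$\partial_jE_{S'}(\mathbf x^p)=\varphi_{ij}'(x_i^p-x_j^p)-\varphi_{ij}'(b).$$
This has the sign of $x_i^p-x_j^p-b$. Call $p$ an *upcrossing* if
$$x_i^p-x_j^p<b\le x_i^{p+1}-x_j^{p+1}.$$
At an upcrossing, Lemma 2 gives a stationary point $\mathbf z^p$ of $E_{S'}$ between the restrictions of $\mathbf x^p$ and $\mathbf x^{p+1}$.

For upcrossings $p<p'$ we have $\mathbf z^p\le\mathbf x^{p'}\le\mathbf z^{p'}$ on $S'$. Since $\mathbf x^{p'}$ is not stationary for $E_{S'}$, it follows that $\mathbf z^p\ne\mathbf z^{p'}$. So there are at most $A(n)$ upcrossings, and this entry changes at most $2A(n)+1$ times. The number of runs is therefore at most $1+J(2A(n)+1)\le4JA(n)$.

(b) A tree with at most $n$ buses has a bus whose removal leaves components with at most $\lfloor n/2\rfloor$ buses. Apply (a) with this root to an ordered set of stationary points. By regularity, each run contains only one of them. Thus $A(n)\le4JA(\lfloor n/2\rfloor)$, and (b) follows. ■

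We can now state the structural result that takes the place of uniqueness.

*Theorem 1:* On a radial network, every value function of (2) has at most $B=(16K)^{2+\log_2N}$ quadratic pieces.

*Proof:* First let $E$ be regular and coercive, and put $E_r(t)=\min\{E(\mathbf x):x_r=t\}$. Convexity of the $\varphi_{ij}$ gives
$$E(\mathbf x\wedge\mathbf y)+E(\mathbf x\vee\mathbf y)\le E(\mathbf x)+E(\mathbf y),$$
where $\wedge$ and $\vee$ are the componentwise minimum and maximum. Hence there is a least minimizer $\mathbf x(t)$, and it is nondecreasing in $t$ [20].

Lemma 3 applies to every finite increasing sequence of values of $t$. So $\mathbb R$ splits into at most $(4J)^{2+\log_2N}$ intervals on which the pattern of $\mathbf x(t)$ is constant. On such an interval of positive length, $\mathbf x(t)$ solves the stationarity equations of one quadratic in the variables other than $x_r$. These linear equations have a solution that is affine in $t$, and all their solutions for a given $t$ have the same value. So $E_r$ is quadratic there.

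Now approximate (2) by functions $E^M$ of the form (4), as follows.

- Extend $h_i$ to $\mathbb R$ by its end pieces, and round each kink $b$ quadratically on $[b-1/M,b+1/M]$.
- Add $M\operatorname{dist}(x_i,[\underline V_i,\overline V_i])^2$.
- Put $\varphi_{ij}(y)=a_{ij}y^2+M\max\{0,|y|-\delta_{ij}\}^2$.
- Add a linear term of norm at most $1/M$ to obtain regularity.

There are at most $3(K-N)+4N\le4K$ breakpoints, and the $E^M$ are uniformly coercive for large $M$.

For feasible $t$, the minimizers defining $E^M_r(t)$ are bounded and their limit points are feasible. Comparison with an optimal feasible point then gives $E_r^M(t)\to f_r(t)$. Pass to a subsequence along which the endpoints of the at most $B$ pieces converge in $[-\infty,\infty]$. Between consecutive limits, $f_r$ is a pointwise limit of quadratics and hence a quadratic. Continuity covers the endpoints. ■

*Remark 1:* Without line limits, the $\varphi_{ij}$ need no breakpoints. Only bus entries of the pattern can then change, there are $O(K)$ pieces, and the algorithm below is polynomial (compare [11]).

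## V. Exact Algorithm for Radial Networks

We represent a function by a list of pairs $(I,q)$, where $I$ is a closed rational interval and $q$ is a rational quadratic. Its value at $t$ is the least $q(t)$ over the pairs with $t\in I$.

To *prune* a list, first merge pairs that have the same quadratic and intersecting intervals. Then keep one pair covering each maximal quadratic piece of the function. If the domain is a single point, keep only that point and its value.

*Algorithm 1:*

1) Root the tree and process the buses from the leaves upward.
2) At bus $j$, compute $F_j=h_j+\sum_lg_l$ on $[\underline V_j,\overline V_j]$, where $l$ runs over the children of $j$. Prune after each addition.
3) If $j$ has the parent $i$, compute, prune and send
$$g_j(t)=\min\{F_j(s)+a_{ij}(t-s)^2:\ |t-s|\le\delta_{ij}\},\qquad t\in[\underline V_i,\overline V_i].\tag{5}$$
4) If a list is empty, report infeasibility. Otherwise minimize the function at the root, and recover the other voltages from (5), moving downward.

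*Theorem 2:* On a radial network, Algorithm 1 finds an exact global optimum of (1), or detects infeasibility, in $K^{O(\log N)}L^{O(1)}$ bit operations.

*Proof:* Correctness is the usual induction over subtrees. Every message and every partial sum is a value function of an instance of (2) on a subtree. It is therefore continuous with at most $B$ pieces. Pruning preserves it and leaves at most $B$ pairs.

Adding two lists produces at most $B^2$ pairs. In (5), a pair $(I,q)$ yields at most five candidates for $s$: the endpoints of $I$, the points $t\pm\delta_{ij}$, and the stationary point if the coefficient of $s^2$ is positive. Each candidate is affine in $t$ and feasible on a rational interval. Pruning requires only sorting the endpoints and the pairwise intersections of the quadratics, which are algebraic of degree at most two.

It remains to bound the sizes of the numbers. On a piece of positive length, infinitely many values of $t$ have minimizers with the same demand pieces and the same active constraints, counting the endpoints of demand pieces as constraints. The corresponding stationarity equations are linear in the voltages, the multipliers and $t$. By Cramer's rule, the retained quadratic has coefficients of length $L^{O(1)}$. The same bound holds for the value on a one-point domain.

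Each new interval endpoint, and each recovered voltage, is the image of an earlier number under an affine map with coefficients of length $L^{O(1)}$. Lengths thus grow only additively along the tree. There are $O(N)$ list operations, each of cost $B^{O(1)}L^{O(1)}$. ■

## VI. Lower Bounds

An instance of PARTITION consists of nonnegative integers $b_1,\dots,b_m$ with sum $T\ge1$. It asks whether $\sum_l\pm b_l=0$ for some choice of signs. ETH asserts that 3-SAT with $n$ variables has no $O(2^{cn})$ algorithm for some $c>0$. By the sparsification lemma [18] and the textbook reduction, ETH rules out time $2^{o(m)}$ for PARTITION with $m$ numbers of $O(m)$ bits.

### A. Line networks

*Theorem 3:* Consider instances of (1) on line networks with ZIP demands, prices in $[1,1.01]$ and the voltage limits $[0.95,1.05]$ at every bus.

(a) PARTITION with $m$ numbers of $O(m)$ bits reduces in time $2^{O(\sqrt m)}$ to comparing the optimal value of such an instance with a rational threshold. Hence, under ETH, these instances cannot be solved in time $L^{o(\log L)}$.

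(b) Unconditionally, for each $k\ge1$ there is such an instance with $N\le18\cdot4^k$ in which a value function has at least $2^{k^2-1}$ pieces.

The proof is in the Appendix, and its idea is as follows. Suppose that a stretch of network has the value function $\psi/\beta$, with $\beta$ small. Placing tightly limited lines in front of it subtracts a convex function of $\psi'$, which we are free to choose. A second stretch then cancels $\psi/\beta$. This roughly doubles the length of the network and can multiply the number of oscillations by $2^k$. We repeat it $k$ times.

*Corollary 1:* Under ETH, the decision version of (1) with ZIP demands on radial networks belongs to NP, but is neither in P nor NP-hard. The same holds on line networks.

*Proof:* Quadratic programming is in NP [21], and Theorem 3 excludes P. By Theorem 2, NP-hardness would give a quasi-polynomial algorithm for 3-SAT. ■

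*Remark 2:* Under ETH, no convex relaxation that can be constructed and solved to polynomially many digits in polynomial time is tight on all these line networks. The instances have conductances of very different magnitudes, and the result does not preclude fast algorithms at low accuracy.

### B. Mesh networks

*Theorem 4:* Problem (1) with ZIP demands and prices in $\{1,2\}$ is NP-hard on networks of treewidth at most three.

The proof is in the Appendix. Thus Theorem 2 does not extend to bounded treewidth unless all of NP is solvable in quasi-polynomial time.

## VII. Conclusions

We studied the resistive network OPF at given positive prices, with voltage limits, line limits and piecewise quadratic demands. Uniqueness fails in this setting, but a radial topology limits the length of ordered families of stationary points. This yields an exact quasi-polynomial algorithm whose exponent has the optimal order under ETH. On mesh networks the problem is NP-hard.

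We have not treated hard generation limits or reactive power. It also remains to determine the complexity for networks with a fixed number of loops and for networks of treewidth two.

## VIII. Appendix

### A. Proof of Theorem 3

Fix $k\ge1$, and put $D=2^k$ and $\sigma=16D$.

*1) Tent functions.* A *tent* with center $c$ and slope $\sigma$ is the function $\max\{0,1-\sigma|z-c|\}$. For $j=1,\dots,k$, let $P_j$ be the sum of $D$ such tents, with rational centers satisfying
$$\Big|c_{j,\ell}-\frac{\ell}{4D}\Big|\le\frac1{2\sigma},\qquad\ell=1,\dots,D.\tag{6}$$
Their supports are disjoint and lie in $(0,1/3)$. For $|t|\le1$, define $z_0(t)=|t|$, $\psi_0(t)=t^2/2$ and
$$z_j(t)=P_j(z_{j-1}(t)),\qquad\psi_j(t)=\sigma^{1-j}\int_0^{z_{j-1}(t)}P_j(z)\,dz.$$
By induction, for $j\ge1$ the function $z_j$ on $[0,1]$ is a sum of $D(2D)^{j-1}$ disjoint tents of slope $\sigma^j$.

Where $0<z_{j-1}<1$, the function $z_{j-1}$ is locally linear with slope $\pm\sigma^{j-1}$. Near any other point, $z_j$ vanishes and $\psi_j$ is constant. Consequently, for $0\le j\le k$,
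$$|\psi_j'|=z_j\le1,\qquad\psi_j'\text{ is }\sigma^j\text{-Lipschitz}.\tag{7}$$

*2) Blocks.* A *block* $\mathcal B$ is an instance of (2) on a path, with real variables $x_i$, no voltage bounds, and bus terms of degree at most two. Its *width* is the sum of its line limits. Let $\operatorname{val}_{\mathcal B}(t)$ be its optimal value when its first bus is fixed at $t$.

The block $\mathcal B\mathcal B'$ is formed by identifying the last bus of $\mathcal B$ with the first bus of $\mathcal B'$ and adding their bus terms. Let $\mathcal B$ have width $w$. Suppose that $\operatorname{val}_{\mathcal B'}$ is within $\xi$ of a $\Lambda$-Lipschitz function $\chi$ on $[t-w,t+w]$. The shared bus lies in this interval, so
$$|\operatorname{val}_{\mathcal B\mathcal B'}(t)-\operatorname{val}_{\mathcal B}(t)-\chi(t)|\le\xi+\Lambda w.\tag{8}$$

Call a function $F$ on $[-1,1]$ *$\epsilon$-admissible* if it satisfies the following conditions.

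- It is even, continuous and piecewise quadratic, with rational data.
- Its derivative jumps only downward.
- It has at most $9D$ pieces and kinks in total.
- On each piece, $|F'|<1/\epsilon$ and $|F''|<1/\epsilon$.

*Lemma 4:* Let $0\le j\le k$, let $\epsilon\in(0,\sigma^{-k}]$ be rational, and let $F$ be $\epsilon$-admissible. There is a block $\mathcal B$ of width at most $\epsilon$, with at most $9D(2^{j+1}-1)$ lines, such that
$$|\operatorname{val}_{\mathcal B}(t)-F(z_j(t))|\le\epsilon\qquad\text{for }|t|\le1-2\epsilon.$$
It can be constructed in time $2^{O(k)}$ times a polynomial in the encoding length of $\epsilon$, $F$ and the centers.

*Proof:* Put $\beta=\epsilon^6$, and note that $\epsilon\le1/32$. We construct $\mathcal B=\mathcal B^+\mathcal M\mathcal B^-$ by induction on $j$.

The outer blocks are to have width at most $\epsilon^8$ and to satisfy, for $|t|\le1-2\epsilon^8$,
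$$\Big|\operatorname{val}_{\mathcal B^-}-\frac{\psi_j}\beta\Big|\le\epsilon^8,\qquad\Big|\operatorname{val}_{\mathcal B^+}+\frac{\psi_j}\beta-\frac{z_j^2}{2\epsilon}\Big|\le\epsilon^8.\tag{9}$$
For $j=0$, single buses achieve this without error. For $j\ge1$, apply the lemma with $j-1$ and $\epsilon^8$ to
$$F^-(p)=\frac{\sigma^{1-j}}\beta\int_0^{|p|}P_j(z)\,dz,\qquad F^+(p)=\frac{P_j(|p|)^2}{2\epsilon}-F^-(p).$$
These functions have at most $6D+1$ pieces. Their only kinks are the $2D$ concave kinks of $F^+$ at the peaks. Their first two derivatives are bounded by $\sigma/\beta+\sigma^2/\epsilon<\epsilon^{-8}$. So both are $\epsilon^8$-admissible.

For the middle block, let $H(p)=p^2/(2\epsilon)-F(p)$. This function is even and convex, with $|H'|\le2/\epsilon$. Its second derivative is a sum of masses $\mu_e>0$, one for each piece or kink $e$. Mass $\mu_e$ is spread uniformly over an interval $[p_e-r_e,p_e+r_e]$, with $r_e=0$ for a kink. Moreover, $\sum_e\mu_e/2\le2/\epsilon$. Define
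$$H_e(p)=\max_{|\eta|\le\mu_e/2}\Big\{(p-p_e)\eta-\frac{r_e}{\mu_e}\eta^2\Big\}.$$
The second derivative of $H_e$ is exactly the $e$th mass. Since $\sum_eH_e$ and $H$ are both even, $\sum_eH_e=H+\gamma$ on $[-1,1]$ for a rational constant $\gamma$.

Let $\mathcal M$ have one line for each $e$, and write the drop along that line as $\beta\eta_e$. Give the line the limit $\beta\mu_e/2$ and the cost
$$p_e\eta_e+\Big(\frac{r_e}{\mu_e}+\epsilon^4\Big)\eta_e^2.$$
The linear part goes into the two bus terms. The quadratic part gives a line weight $a_e\ge\epsilon^{-8}$. Finally, add $\gamma$ to one bus term.

The width of $\mathcal B$ is at most $2\epsilon^8+2\epsilon^5\le\epsilon$. Hence, when $|t|\le1-2\epsilon$, all buses stay in the range where (9) holds.

Let the first bus of $\mathcal M$ be at $s$, and put $Y=\sum_e\eta_e$. By (7) and $\sum_e|\eta_e|\le2/\epsilon$,
$$\Big|\frac{\psi_j(s-\beta Y)-\psi_j(s)}\beta+Y\psi_j'(s)\Big|\le2\epsilon^3,\qquad\epsilon^4\sum_e\eta_e^2\le4\epsilon^2.$$
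Up to these errors and the error in (9), the minimization over the $\eta_e$ separates. So $\operatorname{val}_{\mathcal M\mathcal B^-}(s)$ is within $4\epsilon^2+2\epsilon^3+\epsilon^8$ of
$$\chi(s)=\frac{\psi_j(s)}\beta+\gamma-\sum_eH_e(\psi_j'(s))=\frac{\psi_j(s)}\beta-\frac{z_j(s)^2}{2\epsilon}+F(z_j(s)).$$
The function $\chi$ has Lipschitz constant at most $\epsilon^{-6}+2\epsilon^{-2}\le2\epsilon^{-6}$. By (8) and (9),
$$|\operatorname{val}_{\mathcal B}(t)-F(z_j(t))|\le6\epsilon^2+2\epsilon^3+2\epsilon^8\le\epsilon.$$

Each call adds at most $9D$ lines and makes at most two recursive calls, which gives the line count. The functions $F^\pm$ do not depend on $F$, and the smallest tolerance passed to a call is $\epsilon^{8^j}$. This gives the time bound. ■

*3) Encoding PARTITION.* Pad the instance with zeros so that $m=k^2$, and divide it into $k$ groups of $k$ numbers. Let $s_{j,1},\dots,s_{j,D}$ be the signed sums of group $j$, and put $\tau=\sigma^{-k}/(2T)$. Use the two families of centers
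$$c_{j,\ell}=\frac\ell{4D},\qquad\hat c_{j,\ell}=\frac\ell{4D}+\tau\sigma^{j-1}s_{j,\ell}.$$
Both satisfy (6). Let $z_k$ and $\hat z_k$ be the resulting even functions.

A peak $t>0$ of $z_k$ is labeled by tent indices $\ell_1,\dots,\ell_k$ and sides $e_1,\dots,e_{k-1}\in\{\pm1\}$, through
$$z_{k-1}=c_{k,\ell_k},\qquad z_{j-1}=c_{j,\ell_j}+e_j(z_j-1)/\sigma\quad(j<k).$$
The peak of $\hat z_k$ with the same label is therefore displaced by
$$\tau\sum_{j=1}^ke_1\cdots e_{j-1}\,s_{j,\ell_j}.\tag{10}$$
This is $\tau$ times a signed sum of $b_1,\dots,b_m$, and every signed sum occurs. If the instance is solvable, the two functions share a peak, and $\max(z_k+\hat z_k)=2$.

Otherwise, (10) has absolute value between $\tau$ and $\sigma^{-k}/2$. Distinct peaks of $z_k$ are at least $2\sigma^{-k}$ apart. So every peak of $z_k$ is at distance at least $\tau$ from every peak of $\hat z_k$, and
$$\max(z_k+\hat z_k)\le2-\sigma^k\tau=2-\frac1{2T}.$$

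Apply Lemma 4 to both families with $j=k$, $F(p)=-|p|$ and $\epsilon=\sigma^{-k}/(32T)$. Concatenate the two blocks. By (8), the resulting value function is within $(2+\sigma^k)\epsilon\le1/(16T)$ of $-z_k-\hat z_k$ on $[-1/2,1/2]$.

Now impose $|x_i|\le1/2$ at all buses. This cannot lower the value, and it has no effect when the first bus is in $[0,1/3]$. The optimum is thus at most $-2+1/(16T)$ if the instance is solvable, and at least $-2+7/(16T)$ otherwise.

*4) Prices.* Quadratic bus terms come only from the blocks with $j=0$. Consider one, with parameters $\epsilon_0\le\epsilon$ and $\beta_0=\epsilon_0^6$. It contributes $1/(2\epsilon_0)-1/(2\beta_0)$ to the quadratic coefficient of its first bus, and $1/(2\beta_0)$ to that of its last bus.

Number the buses along the path and set $\pi_1=1$. On each line $e=(i,i+1)$ of such a block, choose
$$\frac{\pi_{i+1}-\pi_i}{\pi_{i+1}+\pi_i}=\frac1{2\beta_0a_e}\le\frac{\epsilon^2}2.$$
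On all other lines, keep the price unchanged. The block then contributes $-1/(2\beta_0)$ to $\rho_i$ at its first bus, $1/(2\beta_0)$ at its last bus, and zero in between. So the condition of Lemma 1 holds at every bus.

There are at most $36\cdot4^k$ lines. Hence all prices lie between $1$ and $\exp(72\cdot4^k\epsilon^2)<1.01$. The substitution $V_i=1+x_i/10$ multiplies all quadratic coefficients by the same factor, so it preserves the condition. It also gives the limits $[0.95,1.05]$.

The construction takes time $2^{O(k)}=2^{O(\sqrt m)}$. An $L^{o(\log L)}$ algorithm would therefore solve PARTITION in time $2^{o(m)}$. This proves (a).

For (b), use only the block for $z_k$, with $T=1$. On $[0,1/3]$, its value function is within $\epsilon$ of $-z_k$, which alternates between $0$ and $-1$ at more than $2D^k$ successive points. One quadratic piece contains at most three of these points. So there are at least $2D^k/3\ge2^{k^2-1}$ pieces. ■

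### B. Proof of Theorem 4

Let $\mathbf s$ be a vector of $m$ positive integers with $s_k\ge\sum_{l>k}s_l$. Put $u_0=t$ and $w_0=0$. For $k=1,\dots,m$, impose
$$u_k\ge\max\{u_{k-1},w_{k-1}\}-s_k,\qquad w_k\le\min\{u_{k-1},w_{k-1}\}.\tag{11}$$
With $\Delta_k=u_k-w_k$, these constraints imply $\Delta_k+s_k\ge|\Delta_{k-1}|$. Hence
$$\Gamma_{\mathbf s}=\Delta_m^2+\sum_{k=1}^m\big[(\Delta_k+s_k)^2-\Delta_{k-1}^2\big]$$
is a sum of nonnegative terms. It telescopes to
$$\Gamma_{\mathbf s}=2\Delta_m^2-t^2+\sum_{k=1}^m(2s_k\Delta_k+s_k^2).$$

If $t$ is a signed sum of the $s_k$, then equality in (11) gives $\Delta_m=0$ and $\Gamma_{\mathbf s}=0$. Conversely, let $\eta=1/(2m+2)$ and suppose that $\Gamma_{\mathbf s}<\eta^2$. Then $|\Delta_m|<\eta$ and $0\le\Delta_k+s_k-|\Delta_{k-1}|<\eta$ for all $k$. So $t$ is at distance less than $1/2$ from a signed sum of the $s_k$.

Given a PARTITION instance, take two copies of this system that share $u_0$ and $w_0$, with $s_k=2^{m-k+1}T$ and $s_k'=s_k+b_k$. Bound all variables in absolute value by $R=2\sum_ks_k'$, which retains the zeros just described.

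Distinct signed sums of $\mathbf s$ differ by at least $4T$. A signed sum of $\mathbf s$ therefore equals one of $\mathbf s'$ exactly when the signs agree and solve the instance. So $\min(\Gamma_{\mathbf s}+\Gamma_{\mathbf s'})$ is zero if the instance is solvable, and at least $\eta^2$ otherwise.

It remains to write this as (1). Give $u_k$ the rank $k$ and $w_k$ the rank $-k$. Each inequality in (11) has the form $x_i-x_j\ge-c$, where $c\ge0$ and the ranks satisfy $\nu_i>\nu_j$. Put $V_i=V^0+x_i-2R\nu_i$, with $V^0$ large enough to make all voltages positive. Then $V_j\ge V_i$ throughout the box, and the inequality becomes the line limit
$$|V_i-V_j|\le2R(\nu_i-\nu_j)+c.$$

Give these lines positive weights so small that they add at most $\eta^2/2$ to the objective. Each term $2\Delta_m^2$ is, up to affine terms, a line of weight $2$ with a nonbinding limit. Set all these prices to $1$, and represent the affine terms by ZIP demands. Finally, produce the term $-2t^2$, up to affine terms, by attaching to $u_0$ a bus of price $2$ with nonbinding limits, as in Example 1.

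The optimum is at most $\eta^2/2$ exactly when the instance is solvable, and all data have polynomial length. The bags $\{u_{k-1},w_{k-1},u_k,w_k\}$ of both copies, with one more bag for the attached bus, form a tree decomposition of width three. ■
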